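\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage, natbib, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\llog}{ll}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\FN}{FN}
\DeclareMathOperator{\FP}{FP}

\title{Optimal Small-Loss Omniprediction for Proper Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well one probability forecast of a binary outcome can compete with a class of VC dimension $d$ under all bounded proper losses at once. Existing methods, randomized or not, guarantee an excess risk of $\tilde O(\sqrt{d/n})$ for every loss, however small the best achievable risk is. We construct an unrandomized predictor whose excess risk is, with probability $1-\delta$, at most a universal constant times
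\[
\sqrt{\frac{L\,\big(d+\log(1/\delta)+\log\log(e^e/L)\big)}{n}}+\frac{d+\log(1/\delta)}{n}
\]
simultaneously for all bounded proper losses, where $L$ is the risk of the best competitor under the loss in question. Apart from the iterated logarithm, this is the optimal bound for learning the 0-1 loss alone. We prove that the iterated logarithm is necessary. Omniprediction is therefore strictly harder than minimizing a single loss, and the bound identifies the size of the gap. The proof includes a method for derandomizing a forecast by uniformly most powerful tests, which incurs no logarithmic overhead.
\end{abstract}

\section{Introduction}

A public forecast is consulted by users whose mistakes carry very different costs. If the outcome is binary and a user acts as if the forecast were correct, then that user's cost is a proper loss function of the forecast. To serve everyone, a single predictor must perform well under all proper losses. This is an instance of omniprediction \citep{GKRSW}. Given a class of competitors $\mathcal F$, the predictor $\hat p$ is compared under each loss $\ell$ with the benchmark
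\[
L_\ell=\inf_{f\in\mathcal F}\E[\ell(f(X),Y)].
\]

Recent work has determined the worst-case difficulty of this problem up to logarithmic factors. For a class of VC dimension $d$ and a sample of size $n$, \citet{OKK} obtain a randomized predictor with excess risk $\tilde O(\sqrt{d/n})$. \citet[Theorem 4]{GT} reach the same rate with an unrandomized predictor, for left-continuous proper losses, by fitting one classifier per weighted 0-1 loss and merging the results. \citet{NR} extend unrandomized omniprediction at this rate to more general families of losses. Faster rates have been obtained by restricting the losses: \citet{LLR} treat mixable proper losses in the online setting. That family excludes the discontinuous losses of users who choose among finitely many actions.

A bound of order $\sqrt{d/n}$ charges all users the same additive error, and this error can far exceed the risk that is at stake. For example, if the outcome occurs with probability below $n^{-1/2}$, then always predicting zero meets the guarantee. For a single loss, the remedy is a \emph{small-loss} bound. When the best classifier has 0-1 risk $L$, the optimal excess risk at confidence $1-\delta$ is of order
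\begin{equation}\label{eq:single}
\sqrt{\frac{L(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}.
\end{equation}
The lower bound is classical \citep[Chapter 14]{DGL}. Empirical risk minimization does not attain it \citep{HLZ}. A matching upper bound was proved only recently by \citet{MQZ}, following partial results of \citet{HLZ} and \citet{AHV}.

In this article, we ask whether one predictor can give each user the guarantee \eqref{eq:single} with that user's own value of $L$. The answer is that it can after one small correction. Write $\kappa=d+\log(1/\delta)$ and define
\begin{equation}\label{eq:psi}
\llog(x)=\log\big(e+\log(1/x)\big),\qquad \psi(x)=\sqrt{\frac{x(\kappa+\llog(x))}{n}}+\frac{\kappa}{n},\qquad x\in(0,1],
\end{equation}
with $\psi(0)=\kappa/n$. Our main result, Theorem \ref{thm:main}, gives an unrandomized predictor that, with probability $1-\delta$, satisfies
\begin{equation}\label{eq:main}
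\E[\ell(\hat p(X),Y)]\le L_\ell+C\psi(L_\ell)\quad\text{for every proper loss $\ell$ with values in $[0,1]$.}
\end{equation}
This strengthens the theorem of \citet{GT} in several ways. For losses with $L_\ell=0$, the error falls from $\tilde O(\sqrt{d/n})$ to $O(\kappa/n)$. For fixed $\kappa$, the improvement is polynomial in $n$ whenever $L_\ell$ is polynomially small. In the worst case the error is $O(\sqrt{\kappa/n})$, with no logarithmic factors. Finally, no continuity is required of the loss.

Section \ref{sec:lower} shows that the term $\llog(L_\ell)$ cannot be replaced by anything of smaller order, even for randomized predictors and $d=1$. Thus every term of \eqref{eq:psi} is needed. Section \ref{sec:reduction} reduces \eqref{eq:main} to weighted 0-1 losses. Section \ref{sec:method} presents the method, which follows the plan of \citet{GT} of fitting base classifiers on a grid of thresholds and then ensembling them. A union bound over the grid would cost a factor of $\log n$, so each stage needs an argument that avoids one. In particular, applying the learner of \citet{MQZ} at every threshold is not enough. Section \ref{sec:discussion} discusses limitations. Proofs are given in the appendix.\\

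\textbf{Notation:} The training data are $n$ i.i.d.\ copies of $(X,Y)\in\mathcal X\times\{0,1\}$. Risks are computed on an independent test point with the predictor held fixed. We let $\mathcal L$ denote the set of losses $\ell:[0,1]\times\{0,1\}\to[0,1]$ that are proper, meaning that $q$ minimizes $p\mapsto\E_{Y\sim\mathrm{Ber}(q)}[\ell(p,Y)]$ for every $q$. Functions in $\mathcal F$ are real-valued and are clipped to $[0,1]$ when passed to a loss. We write $d$ for the VC dimension of
\[
\mathcal H=\{\one\{f>t\}:f\in\mathcal F,\ t\in\R\}.
\]
If $\mathcal F$ is closed under adding constants, as \citet{GT} assume, this is simply the VC dimension of the classifiers $\one\{f>1/2\}$. We take $\delta\in(0,1/2)$ and make the usual measurability assumptions. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

\section{Comparison to learning a single loss}\label{sec:lower}

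The weighted 0-1 loss with threshold $\theta\in[0,1]$ is the proper loss $\ell_\theta(p,y)=|y-\theta|\,|\one\{p>\theta\}-y|$. For a possibly fractional classifier $g:\mathcal X\to[0,1]$, define
\[
R_\theta(g)=\E\big[|Y-\theta|\,|g(X)-Y|\big],\qquad L_\theta=\inf_{h\in\mathcal H}R_\theta(h).
\]
Then $\E[\ell_\theta(p(X),Y)]=R_\theta(\one\{p>\theta\})$. When $\mathcal F$ is closed under adding constants, $L_{\ell_\theta}=L_\theta$ for $\theta\in(0,1)$.

To see why \eqref{eq:single} cannot hold for all losses together, consider $K$ users with thresholds $4^{-1},\dots,4^{-K}$. One distribution can confront them with $K$ separate testing problems, each of which accounts for a constant fraction of one user's optimal risk. Some user then suffers the largest of $K$ sampling errors. Since the optimal risks need only decay geometrically, $K$ can be of order $\log(1/L)$.

\begin{proposition}\label{prop:lower}
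Suppose that $\mathcal F$ is closed under adding constants and contains a function with infinitely many values. Let $K\ge16$ be an integer and $n\ge16^K$. For every learning procedure, including those that return randomized predictors, there is a distribution under which the following holds with probability at least $1/2$: for some $\theta$ with $4^{-K}/6\le L_\theta\le2^{-K}$,
\[
\E[\ell_\theta(\hat p(X),Y)]\ge L_\theta+c\sqrt{\frac{L_\theta\llog(L_\theta)}{n}}.
\]
\end{proposition}

The assumption holds for linear predictors, and for the class $\{x\mapsto x+b:b\in\R\}$, which has $d=1$. Taking $n=16^K$ gives $L_\theta\ge n^{-1/2}/6$ and $\llog(L_\theta)\asymp\log\log n$. A term of order $1/n$ is then negligible, so \eqref{eq:main} fails if $\llog(x)$ is replaced by any function that is $o(\llog(x))$ as $x\to0$.

\section{Reduction to a grid of weighted 0-1 losses}\label{sec:reduction}

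Proper losses are mixtures of weighted 0-1 losses \citep{Schervish, Ehm}, a fact that is also the starting point of \citet{GT}. Because $\psi$ is concave, small-loss bounds are preserved by mixing.

\begin{lemma}\label{lem:reduction}
Let $p:\mathcal X\to[0,1]$ take finitely many values. Suppose that $R_\theta(\one\{p>\theta\})\le L_\theta+C_0\psi(L_\theta)$ for all but finitely many $\theta\in[0,1]$. Then $\E[\ell(p(X),Y)]\le L_\ell+2C_0\psi(L_\ell)$ for all $\ell\in\mathcal L$.
\end{lemma}

We discretize the thresholds on the scale $\logit\theta=\log(\theta/(1-\theta))$. This scale is convenient because
\begin{equation}\label{eq:ratio}
|\logit\theta-\logit\theta'|\le u\quad\Longrightarrow\quad|y-\theta|\le e^u|y-\theta'|\ \text{ for }y\in\{0,1\},
\end{equation}
so that risks at nearby thresholds agree up to a factor of $e^u$. For integers $-\lceil\log n\rceil\le k<\lceil\log n\rceil$, define a block of thresholds, a weight, and a complexity by
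\[
I_k=\{\theta:k\le\logit\theta\le k+1\},\qquad\pi_k=(1+|k|)^{-2},\qquad\kappa_k=\kappa+\log(1/\pi_k).
\]
Sending $t\to\pm\infty$ in the definition of $\mathcal H$ shows that $L_\theta\le\min\{\theta,1-\theta\}\le e^{1-|k|}$ on $I_k$. Hence
\begin{equation}\label{eq:kappa}
\kappa_k\le\kappa+2\min\{\llog(L_\theta),\llog(1/n)\},\qquad\theta\in I_k,
\end{equation}
where $\llog(0)=\infty$. Block $k$ will be allowed to fail with probability $O(\pi_k\delta)$. This is the only source of the iterated logarithm.

Each block is divided into $N_k$ steps, where $N_k$ is a power of two chosen from the data. We write
\[
\eta_k=\frac1{N_k},\qquad V_k=\frac{N_k^2\kappa_k}{n},\qquad\epsilon_k=\eta_kV_k=\frac{\kappa_k}{n\eta_k}=\sqrt{\frac{V_k\kappa_k}{n}},
\]
and define grid points by $\logit\theta_{k,i}=k+i\eta_k$ for $0\le i\le N_k$. Here $V_k$ estimates the order of the optimal risk on the block, and $\epsilon_k$ is the target accuracy. The index $j$ always stands for a pair $(k,i)$.

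\section{An optimal method for small-loss omniprediction}\label{sec:method}

The method has four stages. We allow ourselves a constant number of independent samples of size $n$ and a total failure probability of $C\delta$. Splitting the data and rescaling $\delta$ changes $\psi$ by only a constant factor. We also assume that $n\ge\kappa$, as \eqref{eq:main} is otherwise trivial. In statements that involve a constant $C_0$, the constant $C$ may depend on $C_0$.

\subsection{Fitting the base classifiers}\label{sec:base}

The first stage finds a good classifier for every grid point in a block. We begin with a pilot classifier whose risk is optimal up to a constant factor, using \citet{AHV}. We then learn a region of cost-weighted probability $O(V_k)$ outside of which the best competitors gain almost nothing over the pilot. Inside this region, ordinary uniform convergence has error $O(\epsilon_k)$ and covers all thresholds of the block at once.

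The use of a small uncertain region goes back to \citet{BZ} and \citet{HLZ}. To find the region without losing a logarithm, we build a list of candidate corrections to the pilot whose log-cardinality is $O(n\epsilon_k)$. The construction combines enumeration of labelings, as in \citet{HKLM}, with the rejection sampling of \citet{ZLA}.

\begin{proposition}\label{prop:base}
For each block $k$, there is a procedure that returns $N_k$ and finite-valued functions $g_{k,0},\dots,g_{k,N_k}:\mathcal X\to[0,1]$ such that, with probability at least $1-C\pi_k\delta$,
\[
V_k\le C\Big(L_\theta+\frac{\kappa_k}{n}\Big)\ \text{ for all }\theta\in I_k,\qquad R_{\theta_{k,i}}(g_{k,i})\le\min\{L_{\theta_{k,i}},3V_k\}+C\epsilon_k\ \text{ for all }i.
\]
\end{proposition}

\subsection{Ensembling via a two-player game}\label{sec:game}

The base classifiers may contradict one another. We reconcile them with a game of the type used by \citet{GJRR}, \citet{OKK}, and \citet{GT}. Propriety gives the forecaster an advantage at thresholds far from its prediction. \citet{LLR} use this advantage, along with a prior that is uniform in log-odds, to obtain fast rates for mixable losses. We use it to remove the dependence on the number of grid points.

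The grid points cut $[0,1]$ into intervals, which we call gaps. Let $\mathcal P$ be the set of their midpoints. For $j=(k,i)$ and $p\in\mathcal P$, set $\bar\tau_j=\min\{i,N_k-i\}$ and
\[
\tau_j(p)=\min\{\bar\tau_j,\ \text{number of distinct grid points strictly between $p$ and $\theta_j$}\}.
\]
As functions of $(p,x,y)$, define
\[
r_j=(y-\theta_j)\big(g_j(x)-\one\{p>\theta_j\}\big),\qquad v_j=|r_j|,\qquad a_j=r_j+\tfrac16\eta_k(\tau_j-1)v_j.
\]
The quantity $r_j$ is the loss of $p$ minus the loss of $g_j$ at threshold $\theta_j$. The next lemma strengthens Lemma 2 of \citet{GT} by including the advantage just described.

\begin{lemma}\label{lem:minimax}
For any $x$ and any weights $w_j\ge0$, there is a distribution $P$ on $\mathcal P$ such that
\[
\E_{p\sim P}\Big[\sum_jw_j\big(r_j+\tfrac13\eta_k\tau_jv_j\big)(p,x,y)\Big]\le0\quad\text{for both }y\in\{0,1\}.
\]
\end{lemma}

In place of exponential weights, we use the potentials
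\[
\phi_j(z)=\big((1+e^{\beta_jz})^{\eta_k/\beta_j}-1\big)^4,\qquad\beta_j=\eta_k(1+\bar\tau_j)\in[\eta_k,1].
\]
These grow exponentially, but their sum over a block at $z=0$ is bounded no matter how fine the grid is.

Start from $A_{j,0}=0$. At round $t=1,\dots,n$, let $P_t(x)$ be given by Lemma \ref{lem:minimax} with $w_j=\pi_k\phi_j'(A_{j,t-1})$, chosen to depend on $x$ only through $(g_j(x))_j$. Given a fresh observation $(X_t,Y_t)$, draw $p_t\sim P_t(X_t)$ and set
\[
A_{j,t}=A_{j,t-1}+c_1a_j(p_t,X_t,Y_t),
\]
where $c_1$ is a small universal constant. The output is the randomized predictor $\bar P=\frac1n\sum_tP_t$. We write $F_\theta(x)$ for the probability that a draw from $\bar P(x)$ exceeds $\theta$.

\begin{proposition}\label{prop:game}
Treat the grid and base classifiers as fixed, and suppose that $R_{\theta_j}(g_j)\le C_0V_k$ for all $j$. With probability at least $1-\delta$, we have $R_{\theta_j}(F_{\theta_j})\le R_{\theta_j}(g_j)+C\epsilon_k$ for all $j$.
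\end{proposition}

\subsection{Derandomization by testing}\label{sec:round}

The predictor $\bar P$ is constant on the finitely many level sets of $x\mapsto(g_j(x))_j$. We call these sets cells and also denote them by $x$. Fixing one random draw per cell works poorly when a cell has large mass. \citet{NR} resolve this by confining the randomized predictor to confidence intervals before fixing the draws, at the price of logarithmic factors. We instead let the labels in each cell steer the draw.

Take a fresh sample, and suppose that cell $x$ receives $n_x$ observations, of which $y_x$ are positive. With independent uniform variables $U_x$, form the binomial $p$-values
\[
T_x(\theta)=\PP(\mathrm{Bin}(n_x,\theta)>y_x)+U_x\,\PP(\mathrm{Bin}(n_x,\theta)=y_x).
\]
Since $T_x(\theta)$ is nondecreasing in $\theta$ and $F_\theta(x)$ is nonincreasing, there is a unique $\tilde p(x)\in\mathcal P$ with
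\[
\tilde p(x)>\theta_j\iff T_x(\theta_j)\le F_{\theta_j}(x)\quad\text{for all }j.
\]
In words, we predict above $\theta$ when the uniformly most powerful test of level $F_\theta(x)$ rejects the hypothesis that the cell's mean is at most $\theta$. This is the monotone procedure that \citet{KR} associate with the data-free rule $\bar P(x)$, and their theory shows that it does not increase the expected risk. We need the stronger fact that its expected gain pays for its fluctuations, except in cells whose mean is close to $\theta$.

\begin{lemma}\label{lem:mgf}
Let $w_x$ and $q_x$ be the mass and the mean outcome of cell $x$, and let $b_\theta(q)=\min\{q(1-\theta),\theta(1-q)\}$. For every grid point $\theta$ and $0<\lambda\le1/12$, the difference $\Delta_\theta=R_\theta(\one\{\tilde p>\theta\})-R_\theta(F_\theta)$ satisfies
\[
\E\big[e^{n\lambda\Delta_\theta}\big]\le\exp\Big(3n\lambda^2\sum_xw_xb_\theta(q_x)\one\{|\logit q_x-\logit\theta|<12\lambda\}\Big),
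\]
where the expectation is over the fresh sample and the variables $U_x$.
\end{lemma}

Only a few grid points can have much mass nearby. This allows a weighted union bound whose cost does not grow with the grid.

\begin{proposition}\label{prop:round}
Treat the grid and $\bar P$ as fixed, and suppose that $R_{\theta_j}(F_{\theta_j})\le C_0V_k$ for all $j$. With probability at least $1-C\delta$, we have $\Delta_{\theta_j}\le C\epsilon_k$ for all $j$.
\end{proposition}

\subsection{Correcting the smallest risks}\label{sec:repair}

The first three stages give \eqref{eq:main} with an extra additive term of order $\mu=\llog(1/n)/n$. This term matters only at thresholds where $L_\theta\lesssim\mu$. At such thresholds it is enough to match $L_\theta+\kappa/n$ up to a constant factor, which can be done without a union bound over the blocks.

\begin{proposition}\label{prop:repair}
Let $p$ be a fixed finite-valued predictor with $R_\theta(\one\{p>\theta\})\le L_\theta+C_0(\psi(L_\theta)+\mu)$ for all but finitely many $\theta$. There is a procedure that returns a finite-valued predictor $\hat p$ such that, with probability at least $1-C\delta$, we have $R_\theta(\one\{\hat p>\theta\})\le L_\theta+C\psi(L_\theta)$ for all but finitely many $\theta$.
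\end{proposition}

Combining the four stages yields our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every class $\mathcal F$ with $d<\infty$, every $n$, and every $\delta\in(0,1/2)$, there is a learning procedure that returns a function $\hat p:\mathcal X\to[0,1]$ such that, under any distribution, with probability at least $1-\delta$ over the sample and the randomness used in training,
\[
\E[\ell(\hat p(X),Y)]\le L_\ell+C\sqrt{\frac{L_\ell\big(d+\log(1/\delta)+\llog(L_\ell)\big)}{n}}+C\,\frac{d+\log(1/\delta)}{n}\quad\text{for all }\ell\in\mathcal L.
\]
The square root is interpreted as zero when $L_\ell=0$.
\end{theorem}

As an illustration, suppose that $\PP(Y=1)=\rho$ and that $\mathcal F$ is closed under adding constants. Subtracting $\ell(y,y)$ from a loss does not change its excess risk and ensures that $L_\ell\le\rho$. The omniprediction error over all of $\mathcal L$ is therefore at most $C\psi(\rho)$. For $\rho=n^{-1/2}$ and fixed $\kappa$, this is $O(n^{-3/4}\sqrt{\log\log n})$, whereas the earlier bounds do not distinguish the learned predictor from the constant zero.

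\section{Discussion}\label{sec:discussion}

We have shown that a single forecast can offer every user the optimal small-loss guarantee, provided that an iterated logarithm is added to the dimension, and that this addition is unavoidable. The lower bound concerns guarantees that hold simultaneously over a range of values of $L_\ell$. It does not say that the extra term is needed for any one loss specified in advance.

Our results are statistical. The constants are large, the first stage enumerates labelings, and the third stores one random number per cell. As in the main construction of \citet{NR}, training uses random bits although the final predictor does not. The merging algorithm of \citet{GT} is much simpler in these respects. It would be interesting to know whether Theorem \ref{thm:main} can be attained in polynomial time with an oracle for empirical risk minimization.

\appendix

\section{Proofs for Section \ref{sec:lower}}

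\begin{proof}[Proof of Proposition \ref{prop:lower}]
Choose $f\in\mathcal F$ and points with $f(x_1)>\dots>f(x_{K+1})$. Then $\mathcal H$ realizes every initial segment of these points. For $1\le k\le K$, set
\[
\theta_k=4^{-k},\qquad w_k=2^{k-K-1},\qquad m_k=w_k\theta_k=2^{-k-K-1},\qquad\zeta_k=\sqrt{\frac{\log K}{44nm_k}}.
\]
Since $nm_k\ge4^K/2$, we have $\zeta_k\le1/2$. Give $x_k$ mass $w_k$, and put the remaining mass on $x_{K+1}$, where $Y=0$. Under $P_0$, let the mean of $Y$ at $x_k$ be $\theta_k(1-\zeta_k)$ for every $k\le K$. Let $P_k$ be obtained from $P_0$ by raising the mean at $x_k$ to $\theta_k(1+\zeta_k)$.

Under any of these distributions, the mean at $x_i$ is above $\theta_k$ for $i<k$ and below $\theta_k$ for $i>k$. The Bayes rule for $\ell_{\theta_k}$ is thus an initial segment, and $L_{\theta_k}$ is the Bayes risk. Considering the point $x_k$ alone for the lower bound, and the segment $\{x_1,\dots,x_k\}$ for the upper bound, gives
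\[
\frac{m_k}{3}\le L_{\theta_k}\le\theta_k\sum_{i\le k}w_i+\frac32\sum_{k<i\le K}m_i\le4m_k.
\]
In particular, $L_{\theta_k}\in[4^{-K}/6,2^{-K}]$ and $\llog(L_{\theta_k})\le C\log K$.

Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence,
\[
D_{KL}(P_k^n\,\|\,P_0^n)\le nw_k\frac{4\theta_k^2\zeta_k^2}{(\theta_k/2)(3/4)}\le\frac{\log K}{4}.
\]
By Fano's inequality, every estimator of $k\in\{1,\dots,K\}$ errs under some $P_k$ with probability at least $1-1/4-\log2/\log K\ge1/2$. Apply this to the smallest $i$ for which the prediction at $x_i$ exceeds $\theta_i$ with probability more than $1/2$, taking $i=1$ if there is none. When this estimator errs, there is an $i$ for which the prediction at $x_i$ is on the wrong side of $\theta_i$ with probability at least $1/2$. The excess risk under $\ell_{\theta_i}$ is then at least
\[
\frac{m_i\zeta_i}{2}=\frac12\sqrt{\frac{m_i\log K}{44n}}\ge c\sqrt{\frac{L_{\theta_i}\llog(L_{\theta_i})}{n}}.\qedhere
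\]
\end{proof}

\section{Proofs for Section \ref{sec:reduction}}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
We first derive a form of the mixture representation that allows arbitrary jumps. Let $D(q)=\ell(q,0)-\ell(q,1)\in[-1,1]$. For $q<q'$, propriety at $q$ and at $q'$ gives
\begin{equation}\label{eq:increments}
q\,(D(q')-D(q))\le\ell(q',0)-\ell(q,0)\le q'(D(q')-D(q)).
\end{equation}
Thus $D$ is nondecreasing. For $D(0)<t<D(1)$, let $J_t=\{q:D(q)>t\}$ and $\theta(t)=\inf J_t$. The set $J_t$ is either $(\theta(t),1]$ with $\theta(t)<1$, or $[\theta(t),1]$ with $\theta(t)>0$.

If $D(q)<t<D(q')$, then $\theta(t)\in[q,q']$. Hence the increments of $q\mapsto\int_{D(0)}^{D(q)}\theta(t)\,dt$ also lie between the two bounds in \eqref{eq:increments}. Summing over partitions with mesh tending to zero shows that this integral equals $\ell(q,0)-\ell(0,0)$. Using $\ell(q,1)=\ell(q,0)-D(q)$, we obtain for both values of $y$ that
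\begin{equation}\label{eq:mixture}
\ell(q,y)=\ell(y,y)+\int_{D(0)}^{D(1)}|y-\theta(t)|\,|\one\{q\in J_t\}-y|\,dt.
\end{equation}

For $f\in\mathcal F$, the indicator that the clipped value of $f$ lies in $J_t$ is a pointwise limit of a sequence in $\mathcal H$. So \eqref{eq:mixture} implies $\E[\ell(Y,Y)]+\int L_{\theta(t)}\,dt\le L_\ell$. Since $p$ is finite-valued, $\one\{p\in J_t\}=\one\{p>\theta\}$ for all $\theta$ in a one-sided neighborhood of $\theta(t)$. By the continuity of $R_\theta$, $L_\theta$, and $\psi$, the hypothesis gives $R_{\theta(t)}(\one\{p\in J_t\})\le L_{\theta(t)}+C_0\psi(L_{\theta(t)})$. Therefore,
\[
\E[\ell(p(X),Y)]\le L_\ell+C_0\int_{D(0)}^{D(1)}\psi(L_{\theta(t)})\,dt.
\]
The derivative of $x\llog(x)$ is $\llog(x)-1/(e+\log(1/x))$, which is positive and decreasing. So $\psi$ is increasing and concave. Extend $t\mapsto L_{\theta(t)}$ by zero to $[-1,1]$. Jensen's inequality then bounds the last integral by $2\psi(L_\ell/2)\le2\psi(L_\ell)$.
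\end{proof}

\section{Proofs for Section \ref{sec:method}}

Below, ``the learner'' is the procedure of Theorem \ref{thm:AHV} in Appendix \ref{app:aux}. To \emph{discard} an observation means to replace it with $(\star,0)$, where $\star$ is a new point at which all classifiers are set to zero. This convention does not change VC dimensions and cannot increase the learner's error.

\subsection{Proofs for Section \ref{sec:base}}

\begin{proof}[Proof of Proposition \ref{prop:base}]
We drop the subscript $k$ from $N_k$, $V_k$, $\epsilon_k$, and $\theta_{k,i}$. Write $\delta_0=\pi_k\delta$ and $\alpha=\kappa_k/n=(d+\log(1/\delta_0))/n$, so that $V=N^2\alpha$ and $\epsilon=N\alpha$. Keep each observation with probability $|Y-\theta_0|$ and otherwise discard it. In this proof, $\E$ refers to the resulting distribution. By \eqref{eq:ratio}, for $\theta\in I_k$,
\[
R_\theta(g)=\E[c_\theta(Y)|g(X)-Y|],\qquad c_\theta(y)=\frac{|y-\theta|}{|y-\theta_0|}\in[1/3,3].
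\]
Each step uses fresh samples, is analyzed conditionally on the success of the earlier steps, and fails with probability at most $C\delta_0$.

\textbf{Step 1, a pilot classifier:} Run the learner for $\mathcal H$ with confidence parameter $\delta_0$ to obtain $g$, and let $Z=\one\{g(X)\ne Y\}$. Then $\E[Z]\le C(L_\theta+\alpha)$ for all $\theta\in I_k$. Let $\hat z$ be the mean of $Z$ on a second sample, and let $N$ be the smallest power of two with $N^2\alpha\ge2\hat z+8\alpha$. By Lemma \ref{lem:chernoff},
\[
\E[Z]\le V\le C(L_\theta+\alpha),
\]
which proves the first claim.

Let $\mathcal H'=\mathcal H\cup\{g\}$ and $\mathcal D=\{|h-g|:h\in\mathcal H'\}$. Both classes have VC dimension at most $d+1\le2d$. For the analysis, fix $h_i\in\mathcal H'$ with
\begin{equation}\label{eq:hi}
R_{\theta_i}(h_i)\le\min\{L_{\theta_i},3V\}+\epsilon,\qquad0\le i\le N,
\end{equation}
and set $D_i=|h_i-g|$. Then $\E[D_i]\le\E[Z]+3R_{\theta_i}(h_i)\le13V$.

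\textbf{Step 2, a list of corrections:} In this step the learner uses the confidence parameter $\delta_1=\delta_0/(N+1)$. Note that $(2d+\log(1/\delta_1))/n\le3\epsilon$.

For each $D\in\mathcal D$, transform a third sample as follows. An observation with $ZD(X)=1$ becomes $(X,1)$. Any other observation becomes $(X,0)$ with probability $1/N$ and is otherwise discarded. Run the learner for $\mathcal D$ on the result, and call its output $W_D$. The same random bits are used for every $D$. Under the transformed distribution for $D_i$, the classifier $D_i$ has error at most $\E[D_i]/N\le13\epsilon$. Hence, simultaneously for all $i$, the classifier $W_i=W_{D_i}$ satisfies
\[
\E[ZD_i(1-W_i)]+\tfrac1N\E[(1-ZD_i)W_i]\le C\epsilon.
\]
In particular,
\begin{equation}\label{eq:Wi}
\E[ZD_i(1-W_i)]\le C\epsilon,\qquad\E[W_i]\le\E[Z]+CN\epsilon\le CV.
\end{equation}
The transformed sample depends on $D$ only through its values at observations with $Z=1$. By Lemma \ref{lem:chernoff}, there are at most $10nV$ of these. Sauer's lemma then shows that there are at most $(CnV/d)^{2d}$ distinct classifiers $W_D$.

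On a fourth sample, retain those $W$ that equal one on at most $C_2nV$ observations. If $C_2$ is a large enough constant, then \eqref{eq:Wi} and Lemma \ref{lem:chernoff} show that all the $W_i$ are retained. For every retained $W$, and every labeling of the fourth sample by the class $\{WD:D\in\mathcal D\}$, run the learner for that class. Let $\mathcal G$ be the set of outputs. Another application of Sauer's lemma gives
\begin{equation}\label{eq:listsize}
\log(|\mathcal G|+1)\le Cd\log(CnV/d)\le C\sqrt{dnV}\le Cn\epsilon.
\end{equation}
For each $i$, one of these runs receives the i.i.d.\ realizable data $(X,W_i(X)D_i(X))$. Its output $G_i$ satisfies $\E|G_i-W_iD_i|\le C\epsilon$. Combining this with \eqref{eq:Wi},
\begin{equation}\label{eq:Gi}
\E[ZD_i(1-G_i)]+\E[G_i(1-D_i)]\le C\epsilon\quad\text{for all }i.
\end{equation}

\textbf{Step 3, the uncertain region:} We process a fifth sample sequentially, using a specialist-type update \citep{FSSW}. Start with weights $w_0=1$ and $w_G=1$ for $G\in\mathcal G$. At round $t$, use the current weights to define
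\[
s_t(x)=\frac{\sum_Gw_GG(x)}{w_0+\sum_Gw_GG(x)}.
\]
Then multiply $w_G$ by $1+\xi_{G,t}$ and $w_0$ by $1+\xi_{0,t}$, where
\[
\xi_{G,t}=(1-s_t(X_t))G(X_t)\big(Z_t-\tfrac1{20}\big),\qquad\xi_{0,t}=-s_t(X_t)\big(Z_t-\tfrac1{20}\big).
\]
The weights stay positive and their sum does not change. So each of these sequences satisfies $\prod_t(1+\xi_t)\le|\mathcal G|+1$.

Let $\E_t$ denote expectation given the earlier rounds. Because $1/(1+\xi)=1-\xi/(1+\xi)$, the product
\[
\prod_{t=1}^n(1+\xi_t)^{-1}\exp\Big(\E_t\Big[\frac{\xi_t}{1+\xi_t}\Big]\Big)
\]
has mean at most one. Markov's inequality, a union bound, and \eqref{eq:listsize} give, for all the sequences,
\[
\sum_t\E_t\Big[\frac{\xi_t}{1+\xi_t}\Big]\le2\log(|\mathcal G|+1)+\log(1/\delta_0)\le Cn\epsilon.
\]
Checking the cases $Z_t=0$ and $Z_t=1$ shows that
\[
\frac{\xi_{G,t}}{1+\xi_{G,t}}\ge\frac{(1-s_t(X_t))G(X_t)(10Z_t-1)}{19},\qquad\frac{\xi_{0,t}}{1+\xi_{0,t}}\ge\frac{s_t(X_t)}{21}-20Z_t.
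\]
Thus the finite-valued function $s=\frac1n\sum_ts_t$ satisfies
\begin{equation}\label{eq:s}
\E[s]\le CV,\qquad\E[(1-s)G(10Z-1)]\le C\epsilon\ \text{ for all }G\in\mathcal G.
\end{equation}

For $h\in\mathcal H'$, let $h^s=(1-s)g+sh$. We have the pointwise inequalities $c_\theta(Y)(2Z-1)\le(10Z-1)/3$ and $(D-G)(10Z-1)\le9ZD(1-G)+G(1-D)$. By \eqref{eq:Gi} and \eqref{eq:s},
\begin{equation}\label{eq:localized}
R_{\theta_i}(h_i^s)-R_{\theta_i}(h_i)=\E[c_{\theta_i}(Y)(1-s)D_i(2Z-1)]\le\tfrac13\E[(1-s)D_i(10Z-1)]\le C\epsilon.
\end{equation}

\textbf{Step 4, risk minimization in the region:} Attach an independent uniform variable $U$ to each point of a sixth sample, and let $S=\{U\le s(X)\}$. Then $\PP(S)\le CV$. Up to a term that does not depend on $h$, the risk $R_\theta(h^s)$ equals
\[
\sum_{y\in\{0,1\}}c_\theta(y)\,\PP(S,\ Y=y,\ h(X)\ne y).
\]
By Lemma \ref{lem:vc}, the empirical versions of these probabilities are accurate to $C(\sqrt{V\alpha}+\alpha)\le C\epsilon$, uniformly over $h\in\mathcal H'$. This event does not involve $\theta$. Let $\hat h_i$ minimize the empirical version of the display at $\theta_i$, and return $g_{k,i}=\hat h_i^s$. Then $R_{\theta_i}(g_{k,i})\le R_{\theta_i}(h_i^s)+C\epsilon$ for all $i$. The second claim follows from \eqref{eq:hi} and \eqref{eq:localized}.
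\end{proof}

\subsection{Proofs for Section \ref{sec:game}}

We will use the identity
\begin{equation}\label{eq:omega}
\omega(q,\theta):=\frac{|q-\theta|}{q(1-\theta)+\theta(1-q)}=\tanh\frac{|\logit q-\logit\theta|}{2},
\end{equation}
together with the bound $\tanh(u/2)\ge\min\{u,1\}/3$ for $u\ge0$.

\begin{proof}[Proof of Lemma \ref{lem:minimax}]
By the minimax theorem, it suffices to find, for each $q\in[0,1]$, a prediction $p$ for which every summand has nonpositive mean when $Y\sim\mathrm{Ber}(q)$. Let $p$ be the midpoint of a closed gap containing $q$. Then $(q-\theta_j)(g_j(x)-\one\{p>\theta_j\})\le0$, so $\E[r_j]=-\omega(q,\theta_j)\E[v_j]$. The first $\bar\tau_j$ grid points on either side of $\theta_j$ are spaced $\eta_k$ apart in log-odds. Hence $|\logit q-\logit\theta_j|\ge\eta_k\tau_j(p)$, and $\omega(q,\theta_j)\ge\eta_k\tau_j(p)/3$.
\end{proof}

The next lemma collects the properties of the potential.

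\begin{lemma}\label{lem:potential}
Let $0<\eta\le\beta\le1$ and $\phi(z)=((1+e^{\beta z})^{\eta/\beta}-1)^4$. Then $\phi$ is increasing and convex, $\phi(0)\le(\eta/\beta)^4$, and $\phi(z)\ge(e^{\eta z_+}-1)^4$. Moreover, there is a universal $C_1\ge1$ such that, for all $z\in\R$ and $\gamma\in[\eta,\beta]$,
\[
H(z):=\sup_{|z'-z|\le1}\phi''(z')\le C_1\Big(\gamma\phi'(z)+\frac{\eta^4}{\gamma^2}\one\{\gamma<\beta\}\Big).
\]
\end{lemma}

\begin{proof}
Write $\phi=(e^u-1)^4$ with $u=(\eta/\beta)\log(1+e^{\beta z})\ge\eta z_+$. This gives the lower bound. The bound at zero follows from $2^x-1\le x$ on $[0,1]$. Direct differentiation gives $0<u'\le\min\{\eta,\beta u\}$ and $0<u''/u'\le\min\{\beta,\eta/u\}$. Since $\phi'=4(e^u-1)^3e^uu'>0$,
\[
0<\frac{\phi''}{\phi'}=\Big(4+\frac3{e^u-1}\Big)u'+\frac{u''}{u'}\le4\eta+4\min\Big\{\beta,\frac\eta u\Big\}.
\]
So $\phi''\le8\gamma\phi'$ unless $\gamma<\min\{\beta,\eta/u\}$. In that case $u<\eta/\gamma\le1$, which gives $\phi'\le C\eta u^3$ and $\phi''\le(8\eta/u)\phi'\le C\eta^4/\gamma^2$. Finally, $\phi''\le8\phi'$ everywhere, so $\phi'(z')\le e^8\phi'(z)$ when $|z'-z|\le1$.
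\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:game}]
Take $c_1=1/(48C_1)$. Let $\E_t$ denote expectation given the first $t-1$ rounds, with $r_j,v_j,a_j,\tau_j$ evaluated at round $t$. Set $\gamma_j=\eta_k(1+\tau_j)\in[\eta_k,\beta_j]$. To account for sampling error, define a second process by $B_{j,0}=0$ and
\[
B_{j,t}=B_{j,t-1}+c_1b_j,\qquad b_j=\E_t\big[r_j-\tfrac13\eta_kv_j\big]-a_j.
\]
The definitions give
\begin{equation}\label{eq:drifts}
a_j+\tfrac16\gamma_jv_j=r_j+\tfrac13\eta_k\tau_jv_j,\qquad\E_t\big[b_j+\tfrac16\gamma_jv_j\big]=0.
\end{equation}
Moreover, $\frac1n\sum_t\E_t[r_j]=R_{\theta_j}(F_{\theta_j})-R_{\theta_j}(g_j)$ and $\frac1n\sum_t\E_t[v_j]\le R_{\theta_j}(F_{\theta_j})+R_{\theta_j}(g_j)$. Substituting these into $A_{j,n}+B_{j,n}=c_1\sum_t\E_t[r_j-\eta_kv_j/3]$ and rearranging yields
\begin{equation}\label{eq:riskAB}
R_{\theta_j}(F_{\theta_j})\le(1+\eta_k)R_{\theta_j}(g_j)+\frac Cn\big((A_{j,n})_++(B_{j,n})_+\big).
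\end{equation}

We control both processes through
\[
\Phi_t=\sum_{j=(k,i)}\pi_k\big(\phi_j(A_{j,t})+\phi_j(B_{j,t})\big).
\]
As $\phi_j(0)\le(1+\bar\tau_j)^{-4}$, we have $\Phi_0\le C$. Let $\xi$ be either $a_j$ or $b_j$, and let $z$ be the value of the corresponding process at time $t-1$. Since $|a_j|\le2v_j\le2$, we have $|\xi|\le4$ and $\E_t[\xi^2]\le16\E_t[v_j]$. Taylor's theorem gives
\[
\E_t[\phi_j(z+c_1\xi)]\le\phi_j(z)+c_1\phi_j'(z)\E_t[\xi]+8c_1^2\E_t[H_j(z)v_j],
\]
where $H_j$ is the function $H$ of Lemma \ref{lem:potential} for $\phi_j$. Apply that lemma with $\gamma=\gamma_j$ inside the last expectation. If $p_t\notin I_k$, then $\tau_j=\bar\tau_j$ and $\gamma_j=\beta_j$. Therefore,
\[
\E_t[\phi_j(z+c_1\xi)]\le\phi_j(z)+c_1\phi_j'(z)\E_t\big[\xi+\tfrac16\gamma_jv_j\big]+\eta_k^2\,\E_t\Big[\frac{v_j\one\{p_t\in I_k\}}{(1+\tau_j)^2}\Big].
\]
Multiply by $\pi_k$ and sum over $j$ and both processes. The middle terms have a nonpositive sum, by \eqref{eq:drifts} and the choice of $P_t$. For the last terms, note that $\sum_i(1+\tau_{k,i}(p))^{-2}\le C$ for every $p\in\mathcal P$. Also, when $p_t\in I_k$, it lies strictly between the endpoints of the block, so \eqref{eq:ratio} gives
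\[
v_j\le|Y_t-\theta_j|\le e\big(\ell_{\theta_{k,0}}(p_t,Y_t)+\ell_{\theta_{k,N_k}}(p_t,Y_t)\big).
\]
Summing over $t$, we conclude that
\[
\E[\Phi_n]\le C+C\sum_k\pi_kn\eta_k^2\sum_{i\in\{0,N_k\}}\E\big[R_{\theta_{k,i}}(F_{\theta_{k,i}})\big].
\]

Now insert \eqref{eq:riskAB}. By assumption, $n\eta_k^2R_{\theta_j}(g_j)\le C_0\kappa_k$. Since $\phi_j(z)\ge(\eta_kz_+)^4$, for every constant $C$ there is a constant $C'$ with $C\eta_k^2z_+\le C'+\phi_j(z)/2$. Thus
\[
\E[\Phi_n]\le C\sum_k\pi_k\kappa_k+\tfrac12\E[\Phi_n].
\]
As $\Phi_n$ is bounded, this gives $\E[\Phi_n]\le C\kappa$. With probability at least $1-\delta$, every $\phi_j(A_{j,n})$ and $\phi_j(B_{j,n})$ is then at most $C\kappa/(\pi_k\delta)$. The exponential lower bound in Lemma \ref{lem:potential} implies that $(A_{j,n})_+$ and $(B_{j,n})_+$ are at most $C\kappa_k/\eta_k=Cn\epsilon_k$. The result follows from \eqref{eq:riskAB} and $\eta_kV_k=\epsilon_k$.
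\end{proof}

\subsection{Proofs for Section \ref{sec:round}}

\begin{proof}[Proof of Lemma \ref{lem:mgf}]
Cells with $w_x=0$ or $q_x=\theta$ contribute nothing to $\Delta_\theta$ and can be ignored. In any other cell, call a prediction wrong if it lies on the opposite side of $\theta$ from $q_x$. Let $f_x$ be the probability that a draw from $\bar P(x)$ is wrong, and let $E_x$ be the event that $\tilde p(x)$ is wrong. Then
\[
n\lambda\Delta_\theta=\sum_xt_x(\one\{E_x\}-f_x),\qquad t_x=n\lambda w_x|q_x-\theta|.
\]

Fix a cell, drop its subscript from $q,f,E,t$, and let $f'=\PP(E\mid n_x)$. With $\rho=\sqrt{q\theta}+\sqrt{(1-q)(1-\theta)}\in(0,1)$, we claim that
\begin{equation}\label{eq:odds}
f'\le\frac{f\rho^{n_x}}{1-f+f\rho^{n_x}}.
\end{equation}
If the labels in the cell had mean $\theta$, then $T_x(\theta)$ would be uniform and $E$ would have probability $f$. Let $\Lambda$ be the likelihood ratio of mean $q$ to mean $\theta$. If $f\in\{0,1\}$, then $f'=f$ by absolute continuity. Otherwise, since $\Lambda$ is monotone in $y_x$, there is a number $\lambda_0$ with $\Lambda\le\lambda_0$ on $E$ and $\Lambda\ge\lambda_0$ on $E^c$. The conditional means of $\Lambda$ under $\theta$ on these two events are $u=f'/f$ and $v=(1-f')/(1-f)$. They satisfy $u\le\lambda_0\le v$ and $u\le1\le v$. Consequently,
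\[
\rho^{n_x}=\E_\theta[\sqrt\Lambda]\ge\E_\theta[\min\{1,\Lambda\}]\ge
\begin{cases}
fu+(1-f)\lambda_0\ge u,&\text{if }\lambda_0\le1,\\
f'/\lambda_0+(1-f)\ge1/v,&\text{if }\lambda_0>1.
\end{cases}
\]
In both cases $u/v\le\rho^{n_x}$, which rearranges to \eqref{eq:odds}.

It follows that $\E[e^{t(\one\{E\}-f)}\mid n_x]\le\chi(\rho^{n_x})$, where
\[
\chi(z)=e^{-tf}\,\frac{1-f+fze^t}{1-f+fz}
\]
is nondecreasing and concave on $z>0$. By convexity, $e^{-tf}\le1-f+fe^{-t}$. This gives $\chi(e^{-s})\le e^{t-s}$ for $s\le t$, and hence $\chi(e^{-s})\le e^{(t-s)_+}$ for all $s$.

The cells are independent given the counts. The counts are multinomial and therefore negatively associated \citep{JP}, so the mean of a product of nonnegative nonincreasing functions of the individual counts is at most the product of the means. Using this fact, Jensen's inequality, and $\E[\rho_x^{n_x}]\le e^{-nw_x(1-\rho_x)}$, we find that
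\begin{equation}\label{eq:mgfraw}
\E[e^{n\lambda\Delta_\theta}]\le\prod_x\chi_x\big(e^{-nw_x(1-\rho_x)}\big)\le\exp\Big(n\sum_xw_x\big(\lambda|q_x-\theta|-(1-\rho_x)\big)_+\Big).
\end{equation}

To bound a summand, write $a=q(1-\theta)$, $b=\theta(1-q)$, and $\omega=\omega(q,\theta)$. Then $|q-\theta|=(a+b)\omega$ and
\[
1-\rho\ge\frac{1-\rho^2}{2}=\frac{(\sqrt a-\sqrt b)^2}{2}\ge\frac{(a+b)\omega^2}{4}.
\]
So the positive part in \eqref{eq:mgfraw} is at most $(a+b)\lambda^2\one\{\omega<4\lambda\}$. When $\omega<4\lambda\le1/3$, we have $a+b\le3\min\{a,b\}$, and \eqref{eq:omega} gives $|\logit q-\logit\theta|<12\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:round}]
Fix a block $k$. Let $\nu$ be the measure on $\R$ that places mass $w_xb_{\theta_{k,0}}(q_x)$ at $\logit q_x$ for each cell with $0<q_x<1$. Its total mass is the smallest risk at $\theta_{k,0}$ of any rule that is constant on cells. So $\nu(\R)\le C_0V_k$.

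For integers $0\le l\le\log_2N_k$, let $J_{j,l}$ be the open interval of radius $2^l\eta_k$ around $\logit\theta_j$. Let $l_j$ be the largest $l$ with $\nu(J_{j,l})\le2^{-l}\nu(\R)$. This is well defined because $l=0$ qualifies. We claim that at most $8\cdot4^l$ indices in the block have $l_j=l$. This is clear for $l=\log_2N_k$. For smaller $l$, each such index has $\nu(J_{j,l+1})>2^{-l-1}\nu(\R)$, while each point of $\R$ lies in at most $2^{l+2}$ of the intervals $J_{j,l+1}$. The claim follows.

Apply Lemma \ref{lem:mgf} at $\theta_j$ with $\lambda=2^{l_j}\eta_k/12$, noting that $b_{\theta_j}\le e\,b_{\theta_{k,0}}$. By Markov's inequality, except with probability $8^{-l_j}\pi_k\delta$,
\[
\Delta_{\theta_j}\le3e\lambda2^{-l_j}\nu(\R)+\frac{l_j\log8+\log(1/(\pi_k\delta))}{n\lambda}\le C\eta_kV_k+\frac{C\kappa_k}{n\eta_k}\le C\epsilon_k.
\]
The failure probabilities add up to at most $\sum_k\sum_{l\ge0}8\cdot2^{-l}\pi_k\delta\le C\delta$.
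\end{proof}

\subsection{Proofs for Section \ref{sec:repair}}

For a binary classifier $h$, write $\FN(h)=\PP(h(X)=0,Y=1)$ and $\FP(h)=\PP(h(X)=1,Y=0)$, so that $R_\theta(h)=(1-\theta)\FN(h)+\theta\FP(h)$. In this subsection, $\alpha=\kappa/n\le1$ and $\mathcal B=\{\alpha,2\alpha,4\alpha,\dots\}\cap[0,2]$.

\begin{lemma}\label{lem:chain}
There is a procedure that returns binary classifiers $(S_b)_{b\in\mathcal B}$, pointwise nondecreasing in $b$, and numbers $\hat e_b\ge0$ such that, with probability at least $1-C\delta$,
\[
\FP(S_b)\le Cb,\qquad\FN(S_b)\le C(\hat e_b+\alpha),\qquad\Gamma(\theta):=\min_{b'\in\mathcal B}(\hat e_{b'}+\theta b')\le C(L_\theta+\alpha)
\]
for all $b\in\mathcal B$ and $\theta\in[0,1/2]$.
\end{lemma}

\begin{proof}
For each pair $a\le b$ in $\mathcal B$, discard negative observations with probability $1-a/b$. Run the learner for $\mathcal H$ with confidence parameter $e^{-na}$, and call the output $g_{a,b}$. For the analysis, let $b(a)$ be the smallest $b\ge a$ in $\mathcal B$ such that some $h\in\mathcal H$ has $\FN(h)\le a$ and $\FP(h)\le b$. This exists because $\inf_h\FN(h)=0$ and $\max\mathcal B\ge1$. Since $d/n\le a$, Theorem \ref{thm:AHV} shows that, except with probability $e^{-na}$,
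\[
\FN(g_{a,b(a)})\le Ca,\qquad\FP(g_{a,b(a)})\le Cb(a).
\]

On a second sample, accept $(a,b)$ if the empirical values of $\FN(g_{a,b})$ and $\FP(g_{a,b})$ are at most $C_3a$ and $C_3b$, for a large constant $C_3$. Apply Lemma \ref{lem:chernoff} to $\FP(g_{a,b})$ with $t=nb$ for all $a\le b$, and to $\FN(g_{a',b(a)})$ with $t=na$ for all $a'\le a$. On these events, every pair $(a,b(a))$ is accepted, every accepted pair has $\FP(g_{a,b})\le Cb$, and every accepted pair $(a',b(a))$ with $a'\le a$ has $\FN(g_{a',b(a)})\le Ca$.

Let $G_b=g_{a,b}$ for the smallest $a$ such that $(a,b)$ is accepted, with $G_b=0$ if there is none. Let $S_b=\max_{b'\le b}G_{b'}$. Summing a geometric series gives $\FP(S_b)\le Cb$. We also have $\FN(S_{b(a)})\le\FN(G_{b(a)})\le Ca$.

Let $\hat e_b$ be the empirical value of $\FN(S_b)$ on a third sample. For each $a\in\mathcal B$, apply Lemma \ref{lem:chernoff} with $t=na$ to two classifiers. The first is $S_{b(a)}$, which gives $\hat e_{b(a)}\le Ca$. The second is the largest $S_b$ with $\FN(S_b)\ge10a$, if one exists. Since the classifiers are nested, this gives $\hat e_b\ge a$ for every $b$ with $\FN(S_b)\ge10a$. Hence $\FN(S_b)\le20\hat e_b+10\alpha$ for all $b$. The total failure probability of all the events above is at most $C\sum_{m\ge0}(m+1)e^{-2^m\kappa}\le C\delta$.

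Finally, given $h\in\mathcal H$, let $a$ be the smallest element of $\mathcal B$ with $a\ge\FN(h)$. Then $a\le2\FN(h)+\alpha$ and $b(a)\le a+2\FP(h)$. For $\theta\le1/2$, it follows that $\Gamma(\theta)\le Ca+\theta b(a)\le C(R_\theta(h)+\alpha)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
Let $m_\theta=\min\{\mu,L_\theta\}+\alpha$. Since $\mu\le n^{-1/2}$, any $x\in(0,\mu]$ has $\llog(1/n)\le2\llog(x)$, and so $x\le\sqrt{x\mu}\le\sqrt2\,\psi(x)$. As $\psi$ is increasing, this shows that $m_\theta\le C\psi(L_\theta)$.

Work on the event of Lemma \ref{lem:chain}. The function $\Gamma$ is continuous and increasing. The largest $b$ that attains the minimum in $\Gamma(\theta)$ is nonincreasing in $\theta$. Write $S^\theta$ for the corresponding classifier $S_b$.

If $\Gamma(0)>\mu$, set $\theta_*=0$ and leave $p$ unchanged. Otherwise, let $\theta_*$ be the largest $\theta\le1/2$ with $\Gamma(\theta)\le\mu$. Replace the decisions $\one\{p>\theta\}$ by
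\[
S^\theta\ \text{ for }\theta\le\theta_*,\qquad S^{\theta_*}\one\{p>\theta\}\ \text{ for }\theta>\theta_*.
\]
These decisions are nonincreasing in $\theta$ and change at finitely many points. They therefore come from a finite-valued predictor, except at finitely many $\theta$.

When this replacement is made, the new risk at $\theta\le\theta_*$ is at most $C(\Gamma(\theta)+\alpha)\le Cm_\theta$. At $\theta>\theta_*$, the risk increases by at most
\[
(1-\theta)\FN(S^{\theta_*})\le C(1-\theta)m_{\theta_*}\le Cm_\theta,
\]
where we used $(1-\theta)R_{\theta_*}(h)\le R_\theta(h)$ for every $h$. Whether or not a replacement is made, for $\theta_*<\theta\le1/2$ we have $\mu<\Gamma(\theta)\le C(L_\theta+\alpha)$, and hence $\mu\le Cm_\theta$.

The desired bound thus holds for $\theta<1/2$, while the risk at each $\theta>1/2$ has increased by at most $C\psi(L_\theta)$. Now repeat the construction with $Y$, $p$, $\theta$, and $\mathcal H$ replaced by $1-Y$, $1-p$, $1-\theta$, and $1-\mathcal H$. This gives the bound for $\theta>1/2$, and increases the risk at each $\theta<1/2$ by at most $C\psi(L_\theta)$.
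\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Proposition \ref{prop:base} to all blocks, using the same samples for each. Then apply Propositions \ref{prop:game} and \ref{prop:round} on fresh samples. Their hypotheses hold with a universal $C_0$ because $\epsilon_k\le V_k$. Since $\sum_k\pi_k\le3$, with probability at least $1-C\delta$,
\[
R_{\theta_j}(\one\{\tilde p>\theta_j\})\le\min\{L_{\theta_j},3V_k\}+C\epsilon_k\quad\text{for all }j.
\]
Let $p$ be $\tilde p$ clipped to the range of the grid. Consider a threshold $\theta$ in the interior of this range, lying in a gap of block $k$. Then $\one\{p>\theta\}=\one\{\tilde p>\theta_j\}$ for one of the two endpoints $\theta_j$ of the gap. By \eqref{eq:ratio},
\[
R_\theta(\one\{p>\theta\})\le e^{2\eta_k}\min\{L_\theta,3V_k\}+C\epsilon_k\le L_\theta+C\epsilon_k.
\]
Proposition \ref{prop:base} and \eqref{eq:kappa} give
\[
\epsilon_k=\sqrt{\frac{V_k\kappa_k}{n}}\le C\Big(\sqrt{\frac{L_\theta\kappa_k}{n}}+\frac{\kappa_k}{n}\Big)\le C(\psi(L_\theta)+\mu).
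\]
If $\theta$ is below the grid, then $p>\theta$ everywhere and the risk is at most $\theta\le1/n$. If $\theta$ is above the grid, the risk is at most $1-\theta\le1/n$. So $p$ satisfies the hypothesis of Proposition \ref{prop:repair}. Applying that proposition and then Lemma \ref{lem:reduction} proves \eqref{eq:main} with probability at least $1-C\delta$. Rescaling $n$ and $\delta$ by constants completes the proof.
\end{proof}

\section{Auxiliary results}\label{app:aux}

The following is a consequence of the main theorem of \citet{AHV}. It also follows from Theorem 1 of \citet{MQZ}.

\begin{theorem}\label{thm:AHV}
For any class $\mathcal C$ of binary classifiers with VC dimension at most $d$, any $n$, and any confidence parameter $\delta\in(0,1)$, there is a learner with the following property. Given $n$ i.i.d.\ observations from any distribution, it returns a binary classifier $g$ such that, with probability at least $1-\delta$,
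\[
\PP(g(X)\ne Y)\le C\Big(\inf_{h\in\mathcal C}\PP(h(X)\ne Y)+\frac{d+\log(1/\delta)}{n}\Big).
\]
\end{theorem}

We also use two standard concentration bounds. Here $\hat\PP_n$ is the empirical distribution of $n$ i.i.d.\ observations.

\begin{lemma}[Multiplicative Chernoff bound]\label{lem:chernoff}
For any event $A$ and $t>0$, with probability at least $1-2e^{-t}$, both $\PP(A)\le2\hat\PP_n(A)+8t/n$ and $\hat\PP_n(A)\le2\PP(A)+8t/n$.
\end{lemma}

\begin{lemma}\label{lem:vc}
Let $\mathcal A$ be a class of subsets of a fixed event $S$ with VC dimension at most $d$, and let $\alpha=(d+\log(1/\delta))/n$. With probability at least $1-\delta$,
\[
\sup_{A\in\mathcal A}|\hat\PP_n(A)-\PP(A)|\le C\big(\sqrt{\PP(S)\alpha}+\alpha\big).
\]
\end{lemma}

\begin{proof}
Assume $\PP(S)>0$, and condition on the number of observations in $S$. The uniform convergence bound for VC classes \citep[Theorem 6.8]{SSBD}, applied to those observations, gives $\sup_A|\hat\PP_n(A)-\hat\PP_n(S)\PP(A\mid S)|\le C(\hat\PP_n(S)\alpha)^{1/2}$ with probability at least $1-\delta/2$. Bernstein's inequality gives $|\hat\PP_n(S)-\PP(S)|\le C(\sqrt{\PP(S)\alpha}+\alpha)$ with probability at least $1-\delta/2$. Combining the two bounds proves the lemma.
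\end{proof}

\end{document}
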